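\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{p-1}}
\newcommand{\Fc}{\mathcal F_c(\mathbb R^p)}
\newcommand{\Kc}{\mathcal K_c(\mathbb R^p)}
\newcommand{\Vp}{\mathcal V_p}
\newcommand{\E}{\mathrm E}
\newcommand{\I}{\mathrm I}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\midd}{mid}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\sgn}{sgn}

\title{Precise data with imprecise medians:\\ the deepest fuzzy sets for $L^r$-type depths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

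\begin{abstract}
A random vector is a particular fuzzy random variable, so its deepest element can be sought among all fuzzy sets. We ask whether that element is a point. For projection depth, no fuzzy set is deeper than all points. For the $r$-natural depths in dimension $p\ge2$, this is guaranteed only when $r=2$. If $r$ is not an even integer, an atomless random vector has a point as its median exactly when it is angularly symmetric. Moreover, every full-dimensional polytope without parallel edges is then the unique median of a finite mixture of normal distributions. The $(1,\theta)$-location depth has a threshold instead: the spatial median is always deepest if and only if $\theta\ge\theta_p$, where $\theta_2=(2\sqrt3-3)/9$ and $\theta_2\le\theta_p<1/14$ in every dimension $p\ge2$.
\end{abstract}

\section{Introduction}

A depth function for fuzzy data can always be applied to ordinary observations in $\R^p$. It can then be compared with the multivariate depths of \cite{ZS} in three respects:
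\begin{itemize}
\item[(a)] the values that it assigns to points;
\item[(b)] the order that it induces among points;
\item[(c)] the element that it selects as the median, now that all fuzzy sets compete.
\end{itemize}
Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an \cite{Lr} introduced projection depth and four families of $L^r$-type depths for fuzzy random variables, and examined (a). The first agrees on points with its multivariate model, while the others do not. As for (b), the $L^r$-type depths order points by a moment of their Euclidean distance to the data. Thus the best point for the $r$-natural depth is the spatial median, whatever $r$ may be.

This paper is about (c). If there is no imprecision at all in the data, is the median precise? Usually it is not. For instance, the $1$-natural median of the three vertices of an equilateral triangle is a small inverted triangle, which is strictly deeper than every point.

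The closest earlier work is \cite{Med}, where depth medians of fuzzy data are defined. For $p=1$ it is shown there that the $1$-natural medians, which are the $1$-medians of Sinova {\it et al.} \cite{SGCV}, coincide with the Tukey medians and are obtained by taking a median of the support function at each of its arguments. Two real numbers can have an interval as a median \cite[Example 4.7]{Med}, but this is a tie, since the points of the interval are equally deep. For $p=2$, \cite[Example 3.3]{Med} gives three points whose pointwise medians do not form a support function, and depth medians are recommended for such situations. What those medians are is not determined there. For Hilbertian metrics, M-estimators of multivariate fuzzy data are studied in \cite{SVT}.

It is also known that in a non-Euclidean normed space of dimension at least three, some weighted set of points has no median in its convex hull; see \cite{BFS,MSY}. This does not settle our question, since our data lie in one prescribed subspace and the minimization is restricted to the cone of support functions. In fact, one of the non-Hilbertian families below does keep the median precise.

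We obtain three main results. Theorem \ref{criterion} characterizes the distributions with a precise median by a symmetry condition. Theorem \ref{threshold} finds a critical value of $\theta$ for the $(1,\theta)$-location depth, computes it in the plane and bounds it independently of the dimension. Together they classify the depths of \cite{Lr} according to whether they preserve precision. Theorem \ref{universal} shows how far the failure goes: the medians of precise data can be dense among all compact convex sets.

Section \ref{prelim} fixes the notation. Preservation of precision is studied in Section \ref{pres}, and the shape of the medians in Section \ref{shape}. The proofs are collected in Section \ref{proofs}, and Section \ref{final} discusses the results and what remains open.

\section{Notation and preliminaries}\label{prelim}

\subsection{Fuzzy sets and support functions}

Let $\Kc$ be the class of non-empty compact convex subsets of $\R^p$, with the Hausdorff metric. Let $\Fc$ be the class of functions $A:\R^p\to[0,1]$ whose levels $A_\alpha=\{A\ge\alpha\}$, $\alpha\in(0,1]$, and $A_0=\mathrm{clo}\{A>0\}$ belong to $\Kc$. The map $\alpha\mapsto A_\alpha$ is left-continuous on $(0,1]$ and right-continuous at $0$. Each $K\in\Kc$ gives a fuzzy set, its indicator $\I_K$. We call the fuzzy sets $\I_{\{x\}}$ {\em precise}.

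The support function of $K$ is $s_K(u)=\max_{x\in K}\langle u,x\rangle$, and we write $\ell_x=s_{\{x\}}$. We regard it both as a function on the unit sphere $\Sp$ and as a convex, positively homogeneous function on $\R^p$. Differences of support functions are dense in $C(\Sp)$. For this and other standard facts on convex sets, see \cite{Sch}.

The uniform probability on $\Sp$ is $\Vp$. The norms $\|\cdot\|_r$, and all integrals with no indicated measure, refer to $\Vp$. By rotation invariance, $\|\ell_x\|_r=c_r\|x\|$ for a constant $c_r>0$. The odd and even parts of a function $f$ on $\Sp$ are
$$\midd f(u)=\frac{f(u)-f(-u)}2,\qquad \spr f(u)=\frac{f(u)+f(-u)}2 .$$
The function $\spr s_K\ge0$ is half the width of $K$. Hence $\int s_K=\|\spr s_K\|_1$ is positive unless $K$ is a singleton. A measure on $\Sp$ is {\em even} if it is invariant under $u\mapsto-u$. Throughout, $Z=(Z_1,\dots,Z_p)$ is a standard normal vector independent of all other variables.

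\subsection{Metrics and $L^r$-type depths}

Let $r\in[1,\infty)$ and $\theta\in(0,\infty)$. Let $N$ be one of the two equivalent norms
$$N(f)=\|f\|_r,\qquad N(f)=\left(\|\midd f\|_r^r+\theta\|\spr f\|_r^r\right)^{1/r},$$
and put
$$d(A,B)=\left(\int_0^1N(s_{A_\alpha}-s_{B_\alpha})^r\,d\alpha\right)^{1/r}.$$
The first norm gives the metric $\rho_r$. The second gives $d_{r,\theta}$, which for $r=2$ is due to \cite{Tru}. The $L^r$-type depths of \cite{Lr} with respect to a fuzzy random variable $\mathcal X$ are
$$D(A;\mathcal X)=\left(1+\E[d(A,\mathcal X)^q]\right)^{-1},\qquad q\in\{1,r\}.$$
For $q=1$, the metrics $\rho_r$ and $d_{r,\theta}$ yield the {\em $r$-natural depth} $D_r$ and the {\em $(r,\theta)$-location depth} $D_r^\theta$. For $q=r$ they yield the {\em raised} depths $RD_r$ and $RD_r^\theta$. We call all of them {\em regular} except $D_1^\theta=RD_1^\theta$. In particular, $D_1$ is regular.

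\subsection{Medians of precise data}

For a random vector $X$ we abbreviate $D(A;\I_{\{X\}})$ to $D(A;X)$. As in \cite{Med}, a {\em $D$-median} is a maximizer of the depth over $\Fc$. Whenever $D$ is of $L^r$-type we assume $\E\|X\|^q<\infty$, and we define the convex functional
$$R(f)=\E[N(f-\ell_X)^q],\quad f\in C(\Sp),\qquad R(K)=R(s_K).$$
Note that $R(\{x\})=c_r^q\,\E\|X-x\|^q$. For $q=1$, the points minimizing this are the {\em spatial medians} of $X$.

With respect to precise data, projection depth \cite{Lr} and Tukey depth \cite{Ax} take the form
\begin{align*}
D_{FP}(A;X)&=\left(1+\sup_{u,\alpha}\frac{|s_{A_\alpha}(u)-\mathrm{med}\langle u,X\rangle|}{\mathrm{MAD}\langle u,X\rangle}\right)^{-1},\\
D_{FT}(A;X)&=\inf_{u,\alpha}\min\left\{\PP(\langle u,X\rangle\ge s_{A_\alpha}(u)),\ \PP(\langle u,X\rangle\le s_{A_\alpha}(u))\right\}.
\end{align*}
Here $\mathrm{med}$ is the midpoint median, $\mathrm{MAD}$ is the median absolute deviation, $0/0=0$, and $a/0=\infty$ for $a>0$.

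\section{Preservation of precision}\label{pres}

\subsection{Definition and first properties}

We consider the following addition to the properties P1--P4 of \cite{Ax}.
\begin{itemize}
\item[{\bf P5.}] $\sup_{x\in\R^p}D(\I_{\{x\}};X)=\sup_{A\in\Fc}D(A;X)$ for every random vector $X$ in the domain of $D$.
\end{itemize}

\begin{proposition}\label{proj}
If $D$ is $D_{FP}$ or $D_{FT}$, then $D(A;X)=\inf_{x\in A_0}D(\I_{\{x\}};X)$. In particular, both satisfy P5.
\end{proposition}

For $L^r$-type depths, the problem reduces to one about convex sets.

\begin{proposition}\label{levels}
Let $D$ be an $L^r$-type depth and $X$ a random vector.
\begin{itemize}
\item[(i)] $R$ attains its minimum on $\Kc$. The indicator of each minimizer is a $D$-median, and each level of a $D$-median is a minimizer.
\item[(ii)] If $L,M\in\Kc$ and $M=-M$, then $R(L)\le R(L+M)$.
\end{itemize}
\end{proposition}

Since $\E\|X-x\|^q$ also attains its minimum, P5 means for these depths that every $X$ has a precise median. By (ii), no centrally symmetric set is deeper than its center. So P5 holds when $p=1$, and in higher dimensions its failure cannot be detected with segments, boxes or ellipsoids. From now on, $p\ge2$.

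\subsection{Regular depths}

Given $x\in\R^p$, define a finite measure on $\Sp$ by
$$\mu_x(H)=\E\left[\|X-x\|^{q-1}\,;\ X\ne x,\ \frac{X-x}{\|X-x\|}\in H\right].$$
For $q=1$, evenness of $\mu_x$ is {\em angular symmetry} of $X$ about $x$ \cite{Liu,RS}.

\begin{theorem}\label{criterion}
Let $D$ be regular and $x\in\R^p$. If $q=1$, assume $\PP(X=x)=0$.
\begin{itemize}
\item[(i)] If $r$ is not an even integer, $\I_{\{x\}}$ is a $D$-median of $X$ if and only if $\mu_x$ is even.
\item[(ii)] If $r$ is an even integer, $\I_{\{x\}}$ is a $D$-median of $X$ if and only if $\int\langle u,v\rangle^{r-1}d\mu_x(v)=0$ for all $u\in\Sp$.
\end{itemize}
In both cases, for any $B\in\Fc$, the same condition is necessary and sufficient for $\I_{\{x\}}+B$ to be a $D$-median of the random translate $\I_{\{X\}}+B$.
\end{theorem}

The last assertion shows that the phenomenon also affects fuzzy data. Even when all observations have the same shape, the median will usually have a different one.

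Symmetry of the population does not remove the problem, because samples do not inherit it.

\begin{corollary}\label{sample}
Let $D$ be regular, with $r$ not an even integer. Consider the empirical distribution of $n\ge5$ independent observations from a density. If $q>1$, almost surely it has no precise $D$-median. If $q=1$, almost surely no point outside the sample is a $D$-median.
\end{corollary}

\begin{remark}
The identity between $D_1$-medians and Tukey medians is proved for $p=1$ in \cite[Corollary 4.5]{Med}. It is invoked in \cite[Section 3.3]{Cont} to interpret a consistency theorem for Tukey medians in $\R^p$. The identity does not extend to $p\ge2$: by Proposition \ref{proj} and Theorem \ref{criterion}, it fails for every integrable atomless $X$ which is not angularly symmetric.
\end{remark}

\subsection{The $(1,\theta)$-location depth}

For $D_1^\theta$, creating a small spread has a first-order cost, which competes with the gain in the mid term. The largest ratio of gain to spread is
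\begin{equation}\label{thetap}
\theta_p=\sup_{K,\xi}\frac{\E\int\sgn(\ell_\xi)\,s_K}{\int s_K},
\end{equation}
where $K\in\Kc$ is not a singleton and $\xi$ is a random unit vector with $\E\xi=0$.

\begin{theorem}\label{threshold}
\begin{itemize}
\item[(i)] If $\theta\ge\theta_p$, every spatial median of $X$ is a $D_1^\theta$-median. If $\theta>\theta_p$, there are no other $D_1^\theta$-medians.
\item[(ii)] If $\theta<\theta_p$, some bounded random vector has no precise $D_1^\theta$-median.
\item[(iii)] The critical values satisfy
$$0.0515\ldots=\frac{2\sqrt3-3}{9}=\theta_2\le\theta_3\le\dots\le\sup_p\theta_p<\frac1{14}=0.0714\ldots$$
\end{itemize}
\end{theorem}

In the plane, the supremum \eqref{thetap} is attained at an equilateral triangle. We can now state the full classification.

\begin{corollary}\label{class}
Let $p\ge2$. The depths $D_r$ and $RD_r$ satisfy P5 if and only if $r=2$. The depths $D_r^\theta$ and $RD_r^\theta$ satisfy P5 if and only if either $r=2$, or $r=1$ and $\theta\ge\theta_p$.
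\end{corollary}

\section{The shape of the medians}\label{shape}

We begin with a median that can be computed exactly.

\begin{example}\label{triangle}
Let $T\subset\R^2$ be an equilateral triangle with vertices $v_0,v_1,v_2$ on the unit circle, and let $X$ be uniform on those vertices. The unique $D_1$-median of $X$ is $\I_{-\tau T}$, where
$$\tau=\frac12\left(1-\frac3{\sqrt{13}}\right)=0.0839\ldots$$
This is verified in Section \ref{proofs}.
\end{example}

By Proposition \ref{levels}(ii), a set with a centrally symmetric summand other than a point is never the unique median of a random vector. The next result shows that this leaves a very large class of medians.

\begin{theorem}\label{universal}
Let $D$ be regular, with $r$ not an even integer. Let $K\subset\R^p$ be a convex polytope with non-empty interior and no two parallel edges, and let $\varepsilon>0$. Then there is a finitely supported random vector $Y$ such that $\I_K$ is the unique $D$-median of $Y+\varepsilon Z$. If $r>1$, this also holds for $\varepsilon=0$.
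\end{theorem}

\begin{corollary}\label{dense}
Let $D$ be as in Theorem \ref{universal}. Let $\mathcal M$ be the class of all $K\in\Kc$ such that $\I_K$ is the unique $D$-median of some random vector.
\begin{itemize}
\item[(i)] $\mathcal M$ is dense in $\Kc$.
\item[(ii)] For $p=2$, a convex polygon with non-empty interior belongs to $\mathcal M$ if and only if it has no two parallel sides.
\end{itemize}
\end{corollary}

\section{Proofs}\label{proofs}

Below, $c$ and $C$ denote positive constants which may change from line to line.

\begin{proof}[Proof of Proposition \ref{proj}]
The function $m(u)=\mathrm{med}\langle u,X\rangle$ is odd and $M(u)=\mathrm{MAD}\langle u,X\rangle$ is even. For $a\in[0,\infty)$, the inequality $D_{FP}(A;X)\ge(1+a)^{-1}$ means that $m-aM\le s_{A_\alpha}\le m+aM$ for all $\alpha$. Since $s_{A_\alpha}(u)\ge-s_{A_\alpha}(-u)$, the lower bound follows from the upper one. The upper bound holds for all $\alpha$ if and only if $\ell_x\le m+aM$ for all $x\in A_0$. Applying this equivalence to $A$ and to each $\I_{\{x\}}$ gives the formula for $D_{FP}$.

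Similarly, $\PP(\langle u,X\rangle\le s_{A_\alpha}(u))\ge\PP(\langle-u,X\rangle\ge s_{A_\alpha}(-u))$. Therefore
$$D_{FT}(A;X)=\inf_u\PP(\langle u,X\rangle\ge s_{A_0}(u))=\inf_{x\in A_0}\inf_u\PP(\langle u,X\rangle\ge\langle u,x\rangle),$$
which is the formula for $D_{FT}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{levels}]
(i) By Minkowski's inequality, $R$ is continuous on $\Kc$ and $R(K)^{1/q}\ge N(s_K)-R(\{0\})^{1/q}$. For $x\in K$,
$$N(s_K)\ge c\|s_K\|_1\ge c\int\max\{\ell_x,0\}=c\,c_1\|x\|/2 .$$
So minimizing sequences are bounded, and Blaschke's selection theorem gives a minimizer. As $q\le r$, Jensen's inequality gives
\begin{equation}\label{jensen}
\E[d(A,\I_{\{X\}})^q]\ge\int_0^1R(A_\alpha)\,d\alpha ,
\end{equation}
with equality if $A$ is an indicator. Hence indicators of minimizers are medians, and almost every level of a median is a minimizer. The one-sided continuity of the levels extends this to every level.

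(ii) If $a=\midd f$ and $b=\spr f$, then $\|f\|_r^r=\frac12\int(|a+b|^r+|a-b|^r)$. The integrand is convex and even in $b$, hence non-decreasing in $|b|$. So for either norm, $N(f)$ is non-decreasing in $|\spr f|$ when $\midd f$ is fixed. The functions $s_L-\ell_X$ and $s_{L+M}-\ell_X$ have the same mid, and their spreads satisfy $0\le\spr s_L\le\spr s_L+s_M$.
\end{proof}

The results on regular depths rely on two lemmas. Put $\psi(t)=\sgn(t)|t|^{r-1}$, with $\psi(0)=0$. Set $J(0)=0$ and, for $f\neq0$,
$$J(f)=N(f)^{q-r}\psi(f)\qquad\text{or}\qquad J(f)=N(f)^{q-r}\left(\psi(\midd f)+\theta\,\psi(\spr f)\right),$$
according to whether $d=\rho_r$ or $d=d_{r,\theta}$. The map $J$ is positively homogeneous of degree $q-1$.

\begin{lemma}\label{first}
Let $D$ be regular and $K\in\Kc$. If $q=1<r$, assume $\PP(s_K=\ell_X)=0$. If $r=1$, assume that almost surely $\Vp\{s_K=\ell_X\}=0$. Let $G(u)=\E[J(s_K-\ell_X)(u)]$. Then $K$ minimizes $R$ on $\Kc$ if and only if
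\begin{equation}\label{foc}
\int G\,(s_L-s_K)\ge0\qquad\text{for all }L\in\Kc .
\end{equation}
If $G=0$ almost everywhere, then $s_K$ minimizes $R$ on all of $C(\Sp)$.
\end{lemma}

\begin{proof}
Let $f=s_K-\ell_X$ and $h\in C(\Sp)$. Under the assumptions, almost surely $t\mapsto N(f+th)^q$ has derivative $q\int J(f)h$ at $0$. For $d_{r,\theta}$ this uses that $\psi(\midd f)$ is odd and $\psi(\spr f)$ is even. For $|t|\le1$, the difference quotients are bounded by the integrable variable $qN(h)(N(f)+N(h))^{q-1}$. Moreover, $\|J(f)\|_1\le CN(f)^{q-1}$ by H\"older's inequality. By dominated convergence and Fubini's theorem, $t\mapsto R(s_K+th)$ has derivative $q\int Gh$ at $0$. Both assertions follow, since $R$ is convex and the support functions form a convex set.
\end{proof}

The next lemma is a known injectivity property; see \cite{Rub} for $r=1$, and \cite{HS} for the multipliers of the general transform. We include a short proof.

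\begin{lemma}\label{inj}
Let $r\ge1$ not be an even integer, and let $\mu$ be a finite signed measure on $\Sp$. If $\int\psi(\langle u,v\rangle)\,d\mu(v)=0$ for almost every $u$, then $\mu$ is even.
\end{lemma}

\begin{proof}
By homogeneity, $\int\psi(\langle Z,v\rangle)\,d\mu(v)=0$ almost surely. Let $H_j$ be the monic Hermite polynomial of odd degree $j$ for the standard normal law. For unit vectors $v,w$,
$$\E[H_j(\langle Z,w\rangle)\mid\langle Z,v\rangle]=\langle v,w\rangle^jH_j(\langle Z,v\rangle).$$
Multiplying the first identity by $H_j(\langle Z,w\rangle)$ and taking expectations, we get
$$a_j\int\langle v,w\rangle^jd\mu(v)=0,\qquad a_j=\E[\psi(Z_1)H_j(Z_1)].$$
Since $\E|Z_1|^{s+2}=(s+1)\E|Z_1|^s$, the quotient $a_j/\E|Z_1|^r$ is a monic polynomial in $r$ of degree $(j-1)/2$. By orthogonality it vanishes at $r=2,4,\dots,j-1$, so it has no other zeros. Thus $a_j\ne0$. The powers $\langle\cdot,w\rangle^j$ span the homogeneous polynomials of degree $j$. Hence $\mu$ annihilates all odd polynomials, and by density all odd continuous functions.
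\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
Lemma \ref{first} applies to $K=\{x\}$, with
\begin{equation}\label{Gpoint}
G(u)=-c_r^{q-r}\int\psi(\langle u,v\rangle)\,d\mu_x(v).
\end{equation}
Writing $L=x+M$, condition \eqref{foc} becomes $\int Gs_M\ge0$ for all $M\in\Kc$. Since $G$ is odd, $\int Gs_{-M}=-\int Gs_M$. So \eqref{foc} holds if and only if $G$ annihilates all support functions, that is, if and only if $G=0$ almost everywhere. If $r$ is even, this is the condition in (ii). Otherwise, it is equivalent to evenness of $\mu_x$, by Lemma \ref{inj} and the oddness of $\psi$.

For the last assertion, note that $d(A+B,\I_{\{X\}}+B)=d(A,\I_{\{X\}})$, where sums are levelwise Minkowski sums. Hence, if $\I_{\{x\}}+B$ is a median of $\I_{\{X\}}+B$, then $\I_{\{x\}}$ is a median of $X$. Conversely, let $G=0$ almost everywhere. Arguing as in \eqref{jensen} and using the last part of Lemma \ref{first}, every $A\in\Fc$ satisfies
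$$\E[d(A,\I_{\{X\}}+B)^q]\ge\int_0^1R(s_{A_\alpha}-s_{B_\alpha})\,d\alpha\ge R(\ell_x),$$
and equality holds for $A=\I_{\{x\}}+B$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sample}]
Almost surely, no three observations are collinear, and no three lines through disjoint pairs of observations are concurrent. Suppose that $\I_{\{x\}}$ is a median, with $x$ outside the sample if $q=1$. By Theorem \ref{criterion}, each observation different from $x$ has a partner on the opposite open ray from $x$. By the first property, $x$ is not an observation and the sample splits into disjoint pairs collinear with $x$. As $n\ge5$, there are at least three pairs. This contradicts the second property.
\end{proof}

The value of $\theta_2$ will follow from a one-variable inequality. Let $k$ be the odd function on $[-1,1]$ given by
$$k(y)=\frac2\pi\sqrt{1-y^2}\,\arccos y-1,\qquad y\in[0,1],$$
and put
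$$\theta_*=\frac{2\sqrt3-3}9,\qquad\lambda=\frac13\left(\frac2\pi+\frac{4\sqrt3}9-\frac43\right)=0.02436\ldots$$

\begin{lemma}\label{cubic}
On $[-1,1]$, $k(y)\le Q(y):=-y+(1+y)(\theta_*+2\lambda y-4\lambda y^2)$.
\end{lemma}

\begin{proof}
For $0<y<1$,
\begin{equation}\label{kpp}
-k''(y)=\frac2\pi\cdot\frac{\arccos y-y\sqrt{1-y^2}}{(1-y^2)^{3/2}}
=\frac4\pi\int_0^1\frac{w^2\,dw}{\sqrt{1-(1-y^2)w^2}}
\ge\frac4\pi\left(\frac13+\frac{1-y^2}{10}\right),
\end{equation}
where we used $(1-z)^{-1/2}\ge1+z/2$.

{\em Case $y\in[0,1]$.} At $1/2$, both $k$ and $Q$ have value $1/\sqrt3-1$ and derivative $-2/\pi-2\sqrt3/9$. Let $P$ be their common tangent line. Comparing the two leading coefficients,
$$P(y)-Q(y)=\lambda(6+4y)(y-\tfrac12)^2\le10\lambda\,(y-\tfrac12)^2 .$$
For $s\in[0,1]$, the point $\frac12+s(y-\frac12)$ lies in $[0,(1+s)/2]$. By Taylor's formula and \eqref{kpp},
$$P(y)-k(y)\ge(y-\tfrac12)^2\,\frac4\pi\int_0^1(1-s)\left(\frac13+\frac{4-(1+s)^2}{40}\right)ds=\frac{31}{40\pi}(y-\tfrac12)^2 .$$
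Since $31/(40\pi)>0.246>10\lambda$, we obtain $k(y)\le Q(y)$.

{\em Case $y\in[-1,0]$.} Here $k(-1)=1$, $k(0)=0$ and $k''\ge4/(3\pi)$. Hence $k(y)\le-y+\frac2{3\pi}y(1+y)$. Using $y^2\le|y|$,
$$Q(y)-k(y)\ge(1+y)\left(\theta_*+|y|\left(\frac2{3\pi}-6\lambda\right)\right)\ge0,$$
because $2/(3\pi)>0.2>6\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
For $D_1^\theta$ we have $R(K)=\E\|\midd s_K-\ell_X\|_1+\theta\int s_K$.

{\em Part (i).} After a translation, let $0$ be the given spatial median. The directional derivatives of $\E\|X-x\|$ at $0$ are non-negative, so
$$\left\|\E\left[X/\|X\|\,;X\ne0\right]\right\|\le\PP(X=0).$$
Every point of the unit ball is the mean of a random unit vector. Randomizing on $\{X=0\}$, we therefore find a random unit vector $\xi$ with $X=\|X\|\xi$ and $\E\xi=0$. As $\sgn(\ell_\xi)$ is odd,
$$\|\midd s_K-\ell_X\|_1\ge\int\sgn(\ell_\xi)(\ell_X-\midd s_K)=\|\ell_X\|_1-\int\sgn(\ell_\xi)s_K .$$
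Thus $R(K)\ge R(\{0\})+(\theta-\theta_p)\int s_K$ whenever $K$ is not a singleton. So $\{0\}$ minimizes $R$ if $\theta\ge\theta_p$, and all minimizers are singletons if $\theta>\theta_p$. Since the levels of a fuzzy set are nested, Proposition \ref{levels}(i) gives the claim.

{\em Part (ii).} Choose $K$ and $\xi$ for which the quotient in \eqref{thetap} exceeds $\theta$, and let $X=\xi$. Then $0$ is a spatial median. The right derivative of $t\mapsto R(tK)$ at $0$ is $\theta\int s_K-\E\int\sgn(\ell_\xi)s_K<0$. For small $t>0$ and every $x$, we get $R(tK)<R(\{0\})\le R(\{x\})$.

{\em Part (iii), the value of $\theta_2$.} Identify $\R^2$ with $\mathbb C$ and put $s(\beta)=s_K(e^{i\beta})$. The distribution $S=s''+s$ is the length measure of $K$. It is non-negative, has total mass $\int_0^{2\pi}s\,d\beta$, and satisfies $\int e^{i\beta}dS(\beta)=0$. Let $\eta$ be independent of $\xi$, with $-\eta$ distributed on the circle according to $S$ normalized. Then $\E\eta=0$.

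The function $\kappa(t)=k(\cos t)$ equals $\frac2\pi t\sin t-1$ for $|t|\le\pi/2$, and $\kappa(t+\pi)=-\kappa(t)$. It is of class $C^1$ and satisfies
$$\kappa''+\kappa=\frac4\pi\cos t-\sgn(\cos t).$$
Put $t=\beta-\arg\xi$, multiply by $s(\beta)$, integrate by parts twice and take expectations. The cosine term disappears because $\E\xi=0$, which leaves
$$\E\int_0^{2\pi}\sgn\langle e^{i\beta},\xi\rangle\,s(\beta)\,d\beta=-\E\int k(\langle e^{i\beta},\xi\rangle)\,dS(\beta).$$
As $k$ is odd, the quotient in \eqref{thetap} equals $\E\,k(y)$, where $y=\langle\xi,\eta\rangle$.

We have $\E y=0$, $2y^2-1=\mathrm{Re}\,(\xi\bar\eta)^2$ and $4y^3-3y=\mathrm{Re}\,(\xi\bar\eta)^3$. By Lemma \ref{cubic} and independence,
\begin{equation}\label{EQ}
\E\,k(y)\le\theta_*-\lambda\,\E[2y^2+4y^3]=\theta_*-\lambda\left(1+\mathrm{Re}\left(\E[\xi^2]\,\E[\bar\eta^2]+\E[\xi^3]\,\E[\bar\eta^3]\right)\right).
\end{equation}
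The complex random variables $1$ and $\xi$ are orthonormal. Bessel's inequality for $\xi^3$ gives $|\E[\xi^3]|^2+|\E[\xi^2]|^2\le1$, and the same holds for $\eta$. By the Cauchy--Schwarz inequality, the factor multiplying $\lambda$ on the right of \eqref{EQ} is non-negative. Hence $\theta_2\le\theta_*$.

For the reverse inequality, take $K=-T$ and $\xi$ uniform on $v_0,v_1,v_2$, in the notation of Example \ref{triangle}. Then $\eta$ is uniform on $-v_0,-v_1,-v_2$, and $\E\,k(y)=\frac13k(-1)+\frac23k(\frac12)=\theta_*$.

{\em Part (iii), higher dimensions.} By homogeneity, the quotient in \eqref{thetap} equals
$$\E[\sgn\langle Z,\xi\rangle\,s_K(Z)]\,/\,\E[s_K(Z)].$$
This does not change when $K$ and $\xi$ are embedded in $\R^{p+1}$, so $\theta_p\le\theta_{p+1}$. Since $\E\xi=0$, it is also unchanged by translations of $K$. We may thus assume $\E[Zs_K(Z)]=0$, and it suffices to bound the quotient with $\xi$ replaced by an arbitrary fixed unit vector $e$. After a rotation, $e$ is the first basis vector.

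Let $F(t)=\E[s_K(t,Z_2,\dots,Z_p)]$. This function is convex and Lipschitz, and $\E[Z_1F(Z_1)]=0$. There are $a\in\R$ and finite non-negative measures $m_+,m_-$ on $[0,\infty)$ such that
$$F(t)=F(0)+at+\int(t-b)_+\,dm_+(b)+\int(-t-b)_+\,dm_-(b).$$
As $t\to\infty$, $F(-t)/t\to s_K(-e)$, and so $s_K(-e)=m_-([0,\infty))-a$. By Jensen's inequality, for $t>0$,
$$0\le F(-t)-t\,s_K(-e)=F(0)-\int\min\{t,b\}\,dm_-(b).$$
Therefore $F(0)\ge\int b\,dm_-(b)$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\gamma=\sqrt{2/\pi}$ and
$$U(b)=(b+\gamma)(1-\Phi(b))-\varphi(b),\qquad V(b)=b+\E(Z_1-b)_+=b\Phi(b)+\varphi(b).$$
The bound on $F(0)$ gives $\E[s_K(Z)]=\E[F(Z_1)]\ge\int V\,dm_-$.

The function $U$ vanishes at $0$ and at $\infty$. Since $U''(b)=(\gamma b-1)\varphi(b)$, it is first concave and then convex. Hence $U\ge0$ on $[0,\infty)$. The variable $\sgn Z_1-\gamma Z_1$ is orthogonal to $1$ and $Z_1$, and its inner product with $(\pm Z_1-b)_+$ is $\mp U(b)$. Consequently,
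$$\E[\sgn(Z_1)s_K(Z)]=\E[(\sgn Z_1-\gamma Z_1)F(Z_1)]=\int U\,dm_--\int U\,dm_+\le\int U\,dm_- .$$
It follows that $\theta_p\le\max_{b\ge0}U(b)/V(b)$ for every $p$. The maximum exists because $U/V\to0$ at infinity.

It remains to check that $\Delta=V-14U$ is positive. We have
$$\Delta'=\Phi-14(1-\Phi-\gamma\varphi),\qquad\Delta''(b)=(15-14\gamma b)\varphi(b).$$
So $\Delta'$ increases up to $15/(14\gamma)>1$ and then decreases to the limit $1$. To five decimals, $\Phi(0.4)=0.65542$, $\varphi(0.4)=0.36827$, $\Phi(0.5)=0.69146$ and $\varphi(0.5)=0.35207$. These give $\Delta(0.4)>0.007$ and $-0.06<\Delta'(0.4)<0<\Delta'(0.5)$. The minimum of $\Delta$ is thus attained in $(0.4,0.5)$, and it exceeds $0.007-0.006>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{class}]
The depth $D_1^\theta$ is covered by Theorem \ref{threshold}. If $r=2$, then $N$ comes from an inner product. Let $\ell_z$ be the orthogonal projection of $s_K$ onto the linear functions. Then $N(\ell_z-\ell_X)\le N(s_K-\ell_X)$, so $R(\{z\})\le R(K)$ and P5 holds.

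Now let $D$ be regular with $r\ne2$, and let $X$ be as in Example \ref{triangle}, embedded in $\R^p$. The function $\E\|X-x\|^q$ is strictly convex and has zero gradient at $0$. So $\I_{\{0\}}$ is the only possible precise median. For $x=0$, the function $G$ in \eqref{Gpoint} is continuous at $v_0$, where it is a non-zero multiple of $1-2^{2-r}\ne0$. By the proof of Theorem \ref{criterion}, $\I_{\{0\}}$ is not a median.
\end{proof}

\begin{proof}[Verification of Example \ref{triangle}]
Let $K=-\tau T$ and $G=\frac13\sum_j\sgn(s_K-\ell_{v_j})$. For every $L$,
\begin{equation}\label{sub}
R(L)-R(K)\ge\int G\,(s_L-s_K),
\end{equation}
because $|s_L-\ell_{v_j}|\ge\sgn(s_K-\ell_{v_j})(s_L-\ell_{v_j})$.

Take $v_0=(1,0)$ and consider the arc $u=-(\cos\beta,\sin\beta)$, $|\beta|\le\pi/3$. Its rotations by $\pm2\pi/3$ cover the rest of the circle and are treated in the same way. On this arc $s_K=\tau\cos\beta$, while the three functions $\ell_{v_j}$ are $-\cos\beta$ and $\frac12\cos\beta\pm\frac{\sqrt3}2\sin\beta$. Hence $G=-1/3$ for $|\beta|<\beta_0$ and $G=1/3$ for $|\beta|>\beta_0$, where $\tan\beta_0=(1-2\tau)/\sqrt3$. The choice of $\tau$ gives $2\sin\beta_0=\sin(\pi/3)$. So $G$ is orthogonal on the arc to all linear functions, and in particular to $s_K$.

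Let $\ell$ be the linear function that agrees with $s_L$ at $\pm\beta_0$. Since $(s_L-\ell)/\cos\beta$ is a convex function of $\tan\beta$, we have $G\,(s_L-\ell)\ge0$ on the arc. Thus the right-hand side of \eqref{sub} is non-negative, and $K$ is a minimizer.

If $L$ is also a minimizer, both sides of \eqref{sub} vanish. Then $s_L$ is linear on each arc, and $s_L-\ell_{v_j}$ vanishes wherever $s_K-\ell_{v_j}$ changes sign. So $s_L=s_K$ at $\pm\beta_0$, hence on each arc, and $L=K$. Proposition \ref{levels}(i) gives uniqueness in $\mathcal F_c(\R^2)$.
\end{proof}

Theorem \ref{universal} will be proved by a separation argument. The hypothesis on the edges enters through the following lemma. It says that an infinitesimal deformation of $K$ which preserves the mid function can only enlarge $K$.

\begin{lemma}\label{rigid}
Let $K$ be as in Theorem \ref{universal}. Let $L_n\in\Kc\setminus\{K\}$ and
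$$f_n=\frac{s_{L_n}-s_K}{\|s_{L_n}-s_K\|_1}.$$
If the signed measures $f_n\,d\Vp$ converge weakly to an even measure $\mu$, then $\mu$ is a probability measure.
\end{lemma}

\begin{proof}
Let $O_1,\dots,O_m$ be the interiors of the normal cones of $K$ at its vertices. Let $W=\R^p\setminus\bigcup_iO_i$, a closed cone of measure zero. On each $O_i$ the function $s_K$ is linear, so $f_n$ is convex there.

{\em Step 1: compactness.} Let $O$ be the intersection of some $O_i$ with the open unit ball. By homogeneity, $\int_O|f_n|\,dx\le C$. The value of a convex function at the center of a ball is at most its mean over the ball. So the $f_n$ are uniformly bounded above on compact subsets of $O$. Fix a closed ball $B_0\subset O$ and $M>0$ with $f_n\le M$ on $B_0$ for all $n$. For $z\in O$, convexity gives $f_n\le(f_n(z)+M)/2$ on the ball $(z+B_0)/2\subset O$. Integrating over that ball,
$$-C\le2^{-p-1}\mathrm{vol}(B_0)\,(f_n(z)+M).$$
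So the $f_n$ are uniformly bounded below on $O$. By continuity, $f_n\ge-C$ on all of $\Sp$.

A locally uniformly bounded sequence of convex functions has a locally uniformly convergent subsequence \cite[Theorem 10.9]{Roc}. We may therefore assume that $f_n\to f$ locally uniformly on $\R^p\setminus W$, where $f$ is positively homogeneous and convex on each $O_i$. Off $W$, we have $d\mu=f\,d\Vp$. On $W$ the measure $\mu$ is non-negative, because $\mu+C\Vp\ge0$ and $\Vp(W\cap\Sp)=0$.

{\em Step 2: extension of $f$.} Let $0\ne u\in W\cap(-W)$. The faces of $K$ exposed by $u$ and by $-u$ are disjoint, and each contains an edge. So $u$ is orthogonal to two non-parallel edges. Hence $W\cap(-W)$ is contained in a finite union $\Sigma$ of linear subspaces of codimension two.

As $\mu$ is even and $f$ is continuous, $f(u)=f(-u)$ outside $W\cup(-W)$. Thus $f$ on the open set $\R^p\setminus W$ and $u\mapsto f(-u)$ on the open set $\R^p\setminus(-W)$ fit together. They define a function $g$ on $\R^p\setminus\Sigma$ which is even, positively homogeneous, and convex near each point. In particular $g$ is continuous.

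{\em Step 3: positivity.} Fix $u\notin\Sigma$. The set $\Sigma+\R u$ is a finite union of hyperplanes; choose $w$ outside it. For every $\delta>0$ the line $\delta w+\R u$ misses $\Sigma$, so $g$ is convex along it. Therefore
$$g(u+\delta w)+g(-u+\delta w)\ge2g(\delta w)=2\delta g(w).$$
Letting $\delta\to0$ gives $2g(u)\ge0$. Thus $f\ge0$ almost everywhere, and $\mu\ge0$ by Step 1. The negative parts $f_n^-$ are uniformly bounded and tend to $0$ almost everywhere. Hence $\mu(\Sp)=\lim_n(1-2\int f_n^-)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
For $x\in\R^p$, let $G_x(u)=\E[J(s_K-\ell_{x+\varepsilon Z})(u)]$.

{\em Step 1: properties of $G_x$.} The function $y\mapsto N(s_K-\ell_y)$ is continuous, positive and at least $c_r\|y\|-N(s_K)$. So it is at least $c(1+\|y\|)$. As $q\le r$, this yields
\begin{equation}\label{Jbound}
|J(s_K-\ell_y)(u)|\le C(1+\|y\|)^{q-1}.
\end{equation}
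We claim that:
\begin{itemize}
\item[(A)] $G_x(u)$ is jointly continuous in $(x,u)$;
\item[(B)] $G_x(u)+G_x(-u)>0$ for all $x$ and $u$;
\item[(C)] for $v\in\Sp$, the functions $t^{1-q}G_{tv}$ with $t\ge1$ are uniformly bounded, and as $t\to\infty$ they converge to $-c_r^{q-r}\psi(\langle u,v\rangle)$ at every $u\notin v^\perp$.
\end{itemize}
If $r=1$, then $G_x(u)=2\Phi((s_K(u)-\langle u,x\rangle)/\varepsilon)-1$. All three claims follow, using $s_K(u)+s_K(-u)>0$ for (B).

Let $r>1$. Then (A) follows from \eqref{Jbound} and dominated convergence. For (B), put $f=s_K-\ell_y$, so that $f(u)+f(-u)>0$. As $\psi$ is odd and strictly increasing, both $\psi(f(u))+\psi(f(-u))$ and $\psi(\spr f(u))$ are positive. Hence $J(f)(u)+J(f)(-u)>0$ for either norm. For (C), homogeneity gives
$$t^{1-q}G_{tv}=\E\left[J\left(-\ell_v+t^{-1}(s_K-\ell_{\varepsilon Z})\right)\right].$$
By \eqref{Jbound} the integrand is dominated by $C(2+\varepsilon\|Z\|)^{q-1}$, and it tends to $J(-\ell_v)$.

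{\em Step 2: reduction to finitely many centers.} Let $x_1,x_2,\dots$ be dense in $\R^p$. We claim that, for some $n$, no $L\in\Kc$ satisfies
\begin{equation}\label{descent}
\int G_{x_j}(s_L-s_K)<0\qquad\text{for all }j\le n .
\end{equation}
Otherwise, choose a solution $L_n$ for each $n$ and define $f_n$ as in Lemma \ref{rigid}. The measures $f_n\,d\Vp$ have total variation one, so a subsequence converges weakly to a signed measure $\mu$. By \eqref{descent} and (A),
\begin{equation}\label{polar}
\int G_x\,d\mu\le0\qquad\text{for all }x\in\R^p .
\end{equation}
By Fubini's theorem, $|\mu|(v^\perp\cap\Sp)=0$ for almost every $v\in\Sp$. For such $v$, apply \eqref{polar} to $x=tv$ and to $x=-tv$, and use (C). This gives $\int\psi(\langle u,v\rangle)\,d\mu(u)=0$. By Lemma \ref{inj}, $\mu$ is even, and by Lemma \ref{rigid} it is a probability measure. Now (B) gives
$$\int G_x\,d\mu=\frac12\int\left(G_x(u)+G_x(-u)\right)d\mu(u)>0,$$
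contradicting \eqref{polar}.

{\em Step 3: separation.} For this $n$, the convex set
$$\left\{\left(\int G_{x_j}(s_L-s_K)\right)_{j\le n}:L\in\Kc\right\}\subset\R^n$$
does not meet the open negative orthant. Separating the two sets gives weights $w_j\ge0$ with $\sum_jw_j=1$ such that $G=\sum_jw_jG_{x_j}$ satisfies \eqref{foc}. Let $Y$ have distribution $\sum_jw_j\delta_{x_j}$, and put $X=Y+\varepsilon Z$. Then $G=\E[J(s_K-\ell_X)]$. The assumptions of Lemma \ref{first} hold, because $s_K$ is not linear and, when $r=1$, $X$ has a density. Thus $K$ minimizes $R$.

{\em Step 4: uniqueness.} Suppose that $L\ne K$ is another minimizer. Then so is $(K+L)/2$.

If $r=1$, write $R(L)=\int\E|s_L(u)-\langle u,X\rangle|\,d\Vp(u)$. Each function $t\mapsto\E|t-\langle u,X\rangle|$ is strictly convex, as $\langle u,X\rangle$ has a positive density. So $R((K+L)/2)<R(K)$, a contradiction.

If $r>1$, the norm $N$ is strictly convex, and equality holds almost surely in the triangle inequality for $s_K-\ell_X$ and $s_L-\ell_X$. Hence $\ell_X$ lies almost surely on the affine line through $s_K$ and $s_L$. That line contains at most one linear function, since $s_K$ is not linear. So $X$ is almost surely constant. Then $\min R=0<R(K)$, again a contradiction.

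By Proposition \ref{levels}(i), $\I_K$ is the unique $D$-median of $X$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dense}]
Every element of $\Kc$ is a limit of convex hulls of finite sets with at least $p+1$ points. After an arbitrarily small perturbation, such a set affinely spans $\R^p$ and no two of the segments joining its points are parallel. Theorem \ref{universal} then gives (i). It also gives the sufficiency in (ii).

Conversely, let the polygon $K$ have two parallel sides. Shortening both by the same small amount shows that $K=L+M$, with $M=-M$ a non-degenerate segment. By Proposition \ref{levels}, whenever $\I_K$ is a median of a random vector, so is $\I_L$.
\end{proof}

\section{Concluding remarks}\label{final}

Property P5 separates depths that the properties P1--P4 hardly distinguish. The difference is invisible for fuzzy numbers, because every interval is centrally symmetric. From dimension two on, the mid function of a set need not be linear, and a set may fit asymmetric data better than any point does. The width of an $L^r$-type median therefore need not reflect imprecision in the observations. By Theorem \ref{universal}, the distribution of their locations alone can produce medians close to any prescribed convex set.

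If precise data should have a precise median, one may use projection depth, any of the depths with $r=2$, or $D_1^\theta$ with $\theta\ge1/14$. The last option includes the values $\theta=1,5,10$ used in the data example of \cite{Lr}. It returns exactly the spatial medians in every dimension, although its metric is not Hilbertian.

Three points are left open. First, we have determined $\theta_p$ only for $p=2$. We do not know whether the planar triangle remains extremal in higher dimensions. Second, for $p\ge3$ the absence of parallel edges is only shown to be sufficient in Theorem \ref{universal}, and that theorem does not cover the even exponents $r\ge4$. Third, for $q=1$ Theorem \ref{criterion} does not decide when an atom of the distribution is a median.

\end{document}
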